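# Robust Line Fitting in Time exp(Õ(ε^{-2/5})), with a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the running time of robust subspace approximation depends on the accuracy. The task is to find a $k$-dimensional subspace whose sum of distances to $n$ points of $\mathbb R^d$ is within a factor $1+\epsilon$ of the minimum. The streaming algorithm of Levin, Sevekari and Woodruff spends $\exp(\mathrm{poly}(k/\epsilon))$ time on it.

We show that for every fixed $k\ge1$ the exponent of $1/\epsilon$ in this polynomial cannot be below $2/5$. This assumes that approximating the spectral norm of an $\ell\times\ell\times\ell$ tensor within a factor $2$ takes time $\exp(\ell^{1-o(1)})$, which follows from the conjectured hardness of tensor PCA. Under randomized ETH we obtain $1/3$. For $k=1$ we give a randomized offline algorithm with running time $\mathrm{poly}(nd)+\exp(\tilde O(\epsilon^{-2/5}))$. Under the tensor assumption, the optimal exponent for lines is therefore $2/5$.

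## 1 Introduction

Fitting a subspace by the sum of distances, rather than squared distances, is a standard way to limit the influence of outliers [7]. For points $a_1,\dots,a_n\in\mathbb R^d$ let
$$\mathrm{cost}(S)=\sum_i \mathrm{dist}(S,a_i),\qquad \Delta^*=\min_{\dim S=k}\mathrm{cost}(S).$$
We seek a $k$-dimensional linear subspace of cost at most $(1+\epsilon)\Delta^*$. Levin, Sevekari and Woodruff [12, Theorem 3.2] find one in a single pass over a turnstile stream. Their running time is nearly linear apart from an additive $\exp(\mathrm{poly}(k/\epsilon))$, spent on a small final instance. Their second round of sampling serves to keep $d$ out of that exponent. We ask how small the exponent can be.

The same term appears in the offline algorithm of Clarkson and Woodruff [6]. The best dependence on $\epsilon$ that we know of is due to Shyamalkumar and Varadarajan [15]. It is $\exp(\tilde O(k^2/\epsilon))$, so its exponent is $1$ even for lines. Polynomial time is possible with a coarse factor such as $\sqrt d$ [9]. On the other side, $(1+1/\mathrm{poly}(d))$-approximation is NP-hard [6], and Bhattiprolu [4] proves inapproximability of subspace distortion, a special case of $k=d-1$. In both results $k$ grows with the input. Karthik C. S. and Minzer [10] treat the analogous question for $k$-means and $k$-median.

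**Our Contributions.** We determine the exponent for lines, conditionally on the hardness of tensor norms.

*Lower bounds.* For every fixed $k\ge1$, an exponent below $2/5$ would approximate the spectral norm of every $3$-tensor in time $\exp(\ell^{1-\Omega(1)})$ (Theorem 3.1). That would refute the conjectured time–signal tradeoff for tensor PCA. An exponent below $1/3$ would refute randomized ETH (Theorem 3.2). Both bounds allow unlimited memory, so they apply to streaming and distributed algorithms.

*A matching algorithm.* For $k=1$ we attain the exponent $2/5$, up to logarithmic factors (Theorem 3.3). The algorithm is offline and uses real arithmetic. We do not extend it to $k\ge2$ or claim the turnstile space bound of [12].

## 2 Notation and Terminology

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for Frobenius norms, and $\Pi_L$ for the projection onto $L$. The spectral norm $\|T\|$ of a $3$-tensor is the maximum of $T(x,y,z)$ over unit vectors. We identify a homogeneous polynomial $T$ with its symmetric tensor, and $T\circ W$ denotes $u\mapsto T(Wu)$.

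**Hypothesis 2.1.** *Consider $T\in\mathbb R^{\ell\times\ell\times\ell}$ with $O(\log\ell)$-bit entries and $\|T\|\le1$. For no $\gamma>0$ can a randomized algorithm distinguish $\|T\|\ge1/2$ from $\|T\|\le1/4$ in time $\exp(O(\ell^{1-\gamma}))$.*

This worst-case statement is not known to follow from ETH. It does follow from the tensor PCA conjecture. A standard Gaussian tensor has norm $O(\sqrt\ell)$, so such an algorithm would detect a rank-one spike of norm $C\sqrt\ell$ for a large constant $C$. Detection at that strength is conjectured to need time $\exp(\ell^{1-o(1)})$, in agreement with the known algorithms [5, 16] and low-degree lower bounds [11].

**Fact 2.1** ([8, 14]). *Under randomized ETH there are constants $D,\gamma_0>0$ with the following property. For no $\gamma>0$ can the maximum cut of an $\ell$-vertex graph of degree at most $D$ be estimated within $\gamma_0\ell$ in randomized time $\exp(O(\ell^{1-\gamma}))$.*

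**Fact 2.2** ([18]; see also [13]). *In polynomial time, with probability $9/10$, one can select and rescale $\mathrm{poly}(k/\epsilon)$ of the points so that every $k$-dimensional subspace keeps its cost up to a factor $1\pm\epsilon$.*

Our algorithm has a large integer parameter $t$.

**Definition 2.1** (Flat matrix). *A matrix $X$ is flat if $0\preceq X\preceq I/t$ and $\mathrm{tr}\,X\le1$.*

A flat $X$ has $\|X\|_F\le t^{-1/2}$, and $ZXZ^\intercal$ is flat whenever $\|Z\|\le1$.

To *guess* a vector of norm $O(1)$ in a known space of dimension $j\le t^{O(1)}$, we pick a random grid point. The guess is correct if it equals the vector with each coordinate rounded toward zero. For accuracy $t^{-O(1)}$ this has probability $t^{-O(j)}$. We allow exact real arithmetic, eigendecompositions and Gaussian sampling.

## 3 Overview

For unit vectors $a,x$ and $Z=\langle a,x\rangle$, the distance from $a$ to the line through $x$ is $1-Z^2/2-Z^4/8-\cdots$. If the points are isotropic in dimension $\Theta(\ell)$, the quadratic term averages to a constant. For well-spread points the quartic term has order $\ell^{-2}$. We hide an arbitrary tensor in it at relative size $\ell^{-1/2}$, which makes accuracy $\ell^{-5/2}$ hard.

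**Theorem 3.1** (Exponent 2/5). *Assume Hypothesis 2.1, and fix $k\ge1$ and $\gamma>0$. No randomized algorithm finds a $(1+\epsilon)$-approximate subspace with probability $2/3$ in time $\exp(O(\epsilon^{-2/5+\gamma}))\,\mathrm{poly}(nd)$.*

**Theorem 3.2** (Exponent 1/3). *Under randomized ETH the same statement holds with $1/3$ in place of $2/5$.*

The algorithm first reduces line fitting to maximizing a quartic polynomial over a ball. It then locates a maximizer by Newton steps from random points, each of which succeeds with probability $e^{-O(t)}$.

There are two obstacles. First, the maximum may be degenerate. We therefore set aside part of the norm of the solution for a random direction in a $t$-dimensional *reservoir*. If the maximum still has many soft directions, they form a better reservoir. Second, the Newton step needs third and fourth derivatives of small Frobenius norm. We derive this from optimality: if these norms were large, moving toward a data point would improve the solution.

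The greedy choice of points and the reweighting in Section 5 follow [2, 15] and [7], respectively. Paying exponential time for a correlated random vector is familiar from polynomial optimization [3], and Gaussian smoothing from tensor PCA [1].

---
**Algorithm 1** FITLINE

1. Replace the input by a coreset (Fact 2.2) and work in its span. Set $t=\Theta((\epsilon^{-1}\log\epsilon^{-1})^{2/5})$.
2. Record the lines given by the convex programs of Section 5.1.
3. Repeat $\exp(O(t\log^3t))$ times: guess $m,r$ and form the quartic $p$ (Section 5), approximately maximize $p$ to get $y$ (Section 6), and record the line through $m+ry$.
4. **Return** the cheapest recorded line.
---

**Theorem 3.3** (Matching Algorithm). *For $k=1$ and $0<\epsilon<1/2$, Algorithm 1 finds a $(1+\epsilon)$-approximate line with probability $2/3$. Its running time in the real arithmetic model is*
$$\mathrm{poly}(nd)+\exp\big(O(\epsilon^{-2/5}\log^4(1/\epsilon))\big).$$

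*Proof.* We may assume $\epsilon$ is below a small constant. After line 1 we have $n,d\le t^{O(1)}$. The later sections show the following.

1. Either line 2 succeeds, or we may normalize $1/2\le\Delta^*\le1$ and $\sum_i\|a_i\|\le1/\epsilon$ (Section 5.1).
2. With probability $\exp(-O(t\log^2t))$, we either find a good line directly or obtain a suitable quartic $p$. Maximizing $p$ with additive error $e$ then gives a line of cost $\Delta^*+O(e+t^{-3})$ (Sections 5.2 and 5.3).
3. With probability $\exp(-O(t\log^3t))$ we achieve $e=O(t^{-5/2}\log t)$ (Theorem 6.1).

Each repetition takes $\mathrm{poly}(t)$ time, and we abandon it if some step is undefined. Rescaling $\epsilon$ by a constant completes the proof. $\square$

## 4 Lower Bounds

Throughout, $\ell$ is large and $\varphi(u)=1-\sqrt{1-u}$. Uniformly on $[0,1]$,
$$\varphi(u)=u/2+u^2/8+u^3/16+O(u^4).$$
Each instance has one point for each element of a uniform sample space of size $\mathrm{poly}(\ell)$. Distances are $1$-Lipschitz in the points, so coordinates may be rounded to $O(\log\ell)$ bits without affecting the estimates.

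### 4.1 Reduction to Lines

**Lemma 4.1.** *Let $M=\sum_i\|a_i\|$. Adding the points $Me_1,\dots,Me_{k-1}$ in new coordinates gives a rank-$k$ instance whose optimum equals the old rank-one optimum $\Delta^*$.*

*Proof.* The new optimum is clearly at most $\Delta^*$. Given $S$ of dimension $k$, put $d_j=\mathrm{dist}(S,e_j)$. Let $Y$ be the block of $\Pi_S$ on the old coordinates. Then $\mathrm{tr}\,Y=1+\sum d_j^2$, so $X=Y/\mathrm{tr}\,Y$ satisfies $\|Y-X\|\le\sum d_j^2$.

The matrix $X$ is a convex combination of rank-one projections. By concavity, $\sum_i(\|a_i\|^2-a_i^\intercal Xa_i)^{1/2}\ge\Delta^*$. Hence
$$\mathrm{cost}(S)\ge\Delta^*-M\Big(\sum d_j^2\Big)^{1/2}+M\sum d_j\ge\Delta^*.\qquad\square$$

It therefore suffices to prove both theorems for $k=1$.

### 4.2 Hiding a Tensor in the Fourth Moment

**Theorem 4.1.** *Given an $\ell\times\ell\times\ell$ tensor with $\|T\|\le1$, one can construct in polynomial time $n=\mathrm{poly}(\ell)$ unit vectors in dimension $O(\ell)$ such that, with $R^2=32\ell$,*
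$$\frac{\Delta^*}{n}=1-\frac1{2R^2}-\frac1{8R^4}\Big(3+\frac{\sqrt3\,\|T\|}{2\sqrt\ell}\Big)+O(\ell^{-3}).$$

*Proof.* Let $\chi$ equal $0$ with probability $2/3$ and $\pm\sqrt3$ with probability $1/6$ each. Its first five moments are Gaussian. Draw the following independently:

- a uniform sign $\sigma$ and a copy of $|\chi|$, and set $g_0=\sigma|\chi|$;
- vectors $g_1,g_2,g_4\in\mathbb R^\ell$, each with $6$-wise independent coordinates distributed as $\chi$;
- a vector $\omega\in\{\pm(64\ell)^{-1/2}\}^{64\ell}$ with $6$-wise independent uniform signs.

Standard constructions give a sample space of polynomial size.

Define $\Gamma$ by $z^\intercal\Gamma z=\|T(\cdot,\cdot,z)\|_F^2/\ell$. Then $0\preceq\Gamma\preceq I$. Set
$$g_3=\frac{\sigma\,T(g_1,g_2,\cdot)}{\sqrt\ell}+(I-\Gamma)^{1/2}g_4,\qquad g=(g_0,g_1,g_2,g_3).$$
We have $\|g\|^2\le3+6\ell+(3+\sqrt3)^2\ell\le R^2$. The data points are the unit vectors
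$$a=\big(g,\ \sqrt{R^2-\|g\|^2}\,\omega\big)/R.$$

*Moments.* Fix a unit vector $x=(x_0,x_1,x_2,x_3)$ and put $M=T(\cdot,\cdot,x_3)/\sqrt\ell$. Then $\|M\|\le\ell^{-1/2}$ and $\|M\|_F\le1$. Write
$$Z=\langle g,x\rangle=x_0g_0+U+\sigma B+V,$$
where $U=\langle g_1,x_1\rangle+\langle g_2,x_2\rangle$, $B=g_1^\intercal Mg_2$, and $V$ is linear in $g_4$. The four terms are uncorrelated, and $\mathbb EZ^2=1$. Khintchine's inequality, applied twice for $B$, gives $\mathbb EZ^6=O(1)$.

In computing the fourth moment we may treat $g_1,g_2,g_4$ as Gaussian. Then $V$ does not affect the fourth cumulant, and
$$\mathbb EU^2B=2x_1^\intercal Mx_2,\qquad \mathbb EB^4=3(\mathbb EB^2)^2+6\,\mathrm{tr}(MM^\intercal)^2,$$
$$\mathbb EU^2B^2=\mathbb EU^2\,\mathbb EB^2+2\|M^\intercal x_1\|^2+2\|Mx_2\|^2.$$
The corrections in the last two formulas are $O(1/\ell)$. The only other contribution to the cumulant is $12x_0\,\mathbb E|g_0|\,\mathbb EU^2B$. Since $\mathbb E|g_0|=1/\sqrt3$,
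$$\mathbb EZ^4=3+\frac{8\sqrt3}{\sqrt\ell}\,x_0\,T(x_1,x_2,x_3)+O(1/\ell).$$
By AM–GM, the maximum of $x_0T(x_1,x_2,x_3)$ over unit $x$ is $\|T\|/16$.

*Padding.* Consider a unit vector $(x,x')$ in the full space. Put $\nu=\|x'\|^2$ and $\bar Z=R\langle a,(x,x')\rangle$. Low odd moments of $\omega$ vanish, so
$$\mathbb E\bar Z^2\le1-\nu/2,\qquad \mathbb E\bar Z^4=\mathbb E\langle g,x\rangle^4+O(\nu),\qquad \mathbb E\bar Z^6=O(1).$$
In $\mathbb E\varphi(\bar Z^2/R^2)$, the padding coordinates thus lose at least $\nu/(4R^2)$ in the quadratic term and gain only $O(\nu/R^4)$ in the quartic term. The remaining terms are $O(\ell^{-3})$. Up to this error the maximum is attained at $\nu=0$, and the formula follows. $\square$

*Proof of Theorem 3.1.* In the two cases of Hypothesis 2.1, the values of $\Delta^*/n\le1$ are separated by more than $2\cdot10^{-5}\ell^{-5/2}$. The cost of a $(1+\epsilon)$-approximate line with $\epsilon=10^{-5}\ell^{-5/2}$ therefore distinguishes them. The assumed algorithm finds such a line in time $\exp(O(\ell^{1-5\gamma/2}))\,\mathrm{poly}(\ell)$. $\square$

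### 4.3 A Bound from ETH

*Proof of Theorem 3.2.* Let $H$ be the adjacency matrix of a graph with edge set $E$, as in Fact 2.1, and let $\lambda=\gamma_0/(4D^2)$. For $8$-wise independent uniform signs $g\in\{\pm1\}^\ell$, take the points
$$(1-\lambda\ell^{-2}g^\intercal Hg)\,g/\sqrt\ell.$$
For unit $x$ and $Z=\langle g,x\rangle$ we have
$$\mathbb EZ^4=3-2\|x\|_4^4,\qquad\mathbb EZ^6=15-30\|x\|_4^4+16\|x\|_6^6,\qquad\mathbb EZ^8=O(1).$$
Moreover $g^\intercal Hg$ has mean $0$ and variance $O(\ell)$, and $\mathbb E[g^\intercal Hg\,Z^2]=2x^\intercal Hx$. Expanding $\varphi$, the average distance to the line through $x$ is at least
$$c_\ell+\ell^{-3}\Big(\tfrac14(\ell\|x\|_4^4-1)+\lambda x^\intercal Hx\Big)-O(\ell^{-7/2}),$$
where $c_\ell$ is explicit and depends only on $\ell$. Up to the error term, equality holds when all $|x_i|=\ell^{-1/2}$.

Let $\bar x\in\{\pm\ell^{-1/2}\}^\ell$ have the signs of $x$, and put $z=\|x-\bar x\|$. Then
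$$\ell\|x\|_4^4-1=\ell\sum_i(x_i^2-1/\ell)^2\ge z^2,\qquad x^\intercal Hx\ge\bar x^\intercal H\bar x-2Dz.$$
Since $z^2/4-2\lambda Dz\ge-4\lambda^2D^2=-\lambda\gamma_0$, we obtain
$$\frac{\Delta^*}n=c_\ell+\frac{\lambda}{\ell^3}\Big(\frac{2|E|-4\,\mathrm{maxcut}}{\ell}\pm(\gamma_0+o(1))\Big).$$
Accuracy $\epsilon=\lambda\gamma_0\ell^{-3}$ therefore determines the maximum cut within $\gamma_0\ell$. Apply Fact 2.1. $\square$

## 5 From Lines to a Quartic

Let the unit vector $x^*$ span an optimal line, and let $d_i$ be its distance to $a_i$. We discard zero points.

### 5.1 Normalization

Let $x_0$ be the normalized data point whose line makes the smallest angle $\theta$ with the optimal line. Then $\|a_i\|\sin\theta\le d_i$ for all $i$. The line through $x_0$ thus costs at most $2\Delta^*$. After trying all data points we have either found a line of cost zero or can scale so that $1/2\le\Delta^*\le1$.

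Suppose $\sum\|a_i\|>1/\epsilon$, so that $\sin\theta\le\epsilon$. The convex function
$$v\mapsto\sum_i\|a_i-\langle a_i,x_0\rangle v\|$$
bounds the cost of the line through $v$ from above. At $v=x^*/\langle x^*,x_0\rangle$ it is at most $\Delta^*/\cos\theta$. Minimizing it is a weighted geometric median problem, which line 2 solves to relative error $\epsilon$ for every choice of $x_0$. We may therefore assume $\sum\|a_i\|\le1/\epsilon$.

### 5.2 Guessing a Slice

For a subspace $U$, write $x^*=m+ry^*$ with $m\in U$, $r\ge0$ and $y^*$ a unit vector in $U^\perp$. We will enlarge $U$ to dimension $O(t\log t)$. If at any stage $r<\epsilon^3$, guessing $m$ gives a line of cost $\Delta^*+O(\epsilon^2)$. So suppose $r\ge\epsilon^3$, and define
$$w_i=\sqrt{\|a_i\|^2-\langle a_i,m\rangle^2},\qquad b_i=\frac{\Pi_{U^\perp}a_i}{w_i},\qquad \nu_i=\frac{r\langle a_i,m\rangle}{w_i}.$$
Then $w_i\ge r\|a_i\|$, $\|b_i\|\le1$ and $|\nu_i|\le1$. For $y\in U^\perp$ and $\tau_i=\langle b_i,y\rangle$,
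$$\|a_i\|^2-\langle a_i,m+ry\rangle^2=w_i^2(1-u_i),\qquad u_i=2\nu_i\tau_i+r^2\tau_i^2.\tag{1}$$

**Lemma 5.1.** *With probability $\exp(-O(t\log^2t))$ we can choose $U$ so that either $r<\epsilon^3$, or $|\langle b_i,y^*\rangle|\le t^{-1/2}$ for all $i$ and*
$$\sum w_i=O(1),\qquad\sum w_ib_ib_i^\intercal\preceq O(1/t)\,I,\qquad\sum w_i\nu_i^2=O(1/t).$$

*Proof.* Start with $U=0$. While some $i$ has $|\langle a_i,y^*\rangle|>\|\Pi_{U^\perp}a_i\|/\sqrt t$, add $a_i$ to $U$. Each step multiplies $r^2$ by at most $1-1/t$, so $O(t\log t)$ steps suffice. We choose their number and their indices at random.

Now guess $m$ and call the resulting weights $w_i^0$. By (1), $w_i^0=(1\pm O(t^{-1/2}))d_i$.

Let $C=\sum a_ia_i^\intercal/w_i^0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. By AM–GM, every unit $v$ satisfies
$$\Delta^*\le\frac12\sum_i\Big(w_i^0+\frac{\|a_i\|^2-\langle a_i,v\rangle^2}{w_i^0}\Big)=\frac12\Big(\sum w_i^0+\mathrm{tr}\,C-v^\intercal Cv\Big).$$
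At $v=x^*$ the right side is $\Delta^*+\sum(w_i^0-d_i)^2/(2w_i^0)=\Delta^*+O(1/t)$. Therefore
$$\lambda_1-x^{*\intercal}Cx^*=O(1/t).$$
Also $\sum_{j\ge2}\lambda_j\le\sum d_i^2/w_i^0=O(1)$, so $\lambda_{t+1}=O(1/t)$.

Add the top $t$ eigenvectors of $C$ to $U$ and run the greedy procedure again. The new weights satisfy $w_i=\Theta(d_i)=\Theta(w_i^0)$, which gives the first two displayed bounds. Finally $(\lambda_1-\lambda_{t+1})r^2\le\lambda_1-x^{*\intercal}Cx^*$, so $\sum w_i\nu_i^2=O(r^2\lambda_1)=O(1/t)$. $\square$

We guess $m$ to accuracy $\epsilon^{10}$, both inside this proof and afterwards. Rounding toward zero can only increase $r=\sqrt{1-\|m\|^2}$, and we shrink $y^*$ to keep $ry^*$ unchanged. Since $r\ge\epsilon^3$, the quantities $r^2$, $w_i^2$ and (1) at $y^*$ change by factors $1\pm O(\epsilon^4)$. The lemma thus holds for the guessed data, with $\|y^*\|\le1$.

### 5.3 A Quartic Minorant

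Fix $i$ and put
$$\phi(\tau)=1-\sqrt{1-2\nu_i\tau-r^2\tau^2},\qquad\sigma_i=r^2+\nu_i^2,\qquad\omega_i=\max(3r^2/2,\ \nu_i^2/8).$$
Then $\phi(0)=0$, $\phi'(0)=\nu_i$ and $\phi''=\sigma_i(1-u)^{-3/2}$, where $u=2\nu_i\tau+r^2\tau^2$.

For $|\tau|\le1$ and $u<1$ we have both
$$(1-u)^{-3/2}\ge1+\tfrac32u\qquad\text{and}\qquad(1-u)^{-3/2}\ge(1-2\nu_i\tau)^{-3/2}\ge1+3\nu_i\tau+\nu_i^2\tau^2/8.$$
The last step holds because $(1-2z)^{-3/2}$ has second derivative above $1/4$ on $[-1,1/2)$. Integrating twice gives
$$\phi(\tau)\ge\pi_i(\tau):=\nu_i\tau+\sigma_i\big(\tau^2/2+\nu_i\tau^3/2+\omega_i\tau^4/12\big).$$
For $|\tau|\le t^{-1/2}$, the loss in $\phi''$ is $O(u^2)=O(\nu_i^2/t+t^{-2})$. There, $\phi-\pi_i=O(\nu_i^2t^{-2}+t^{-3})$.

Let $p(y)=\sum w_i\pi_i(\langle b_i,y\rangle)$. By (1), for every $\|y\|\le1$ a line through $m+ry$ costs at most $\sum w_i-p(y)$. By Lemma 5.1,
$$\sum w_i-p(y^*)\le\Delta^*+O(t^{-3}).$$
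The terms of degree three and four in $p$ are $\sum\kappa_i(4\alpha_i\tau_i^3+\tau_i^4)$, with $\kappa_i=w_i\sigma_i\omega_i/12$ and $\alpha_i=3\nu_i/(2\omega_i)$. Here $\kappa_i\le w_i$ and $\kappa_i\alpha_i^2\le2w_i\nu_i^2$. After division by a constant, $p$ meets the assumptions of the next section.

## 6 Maximizing the Quartic

In this section $\mathbb E$ denotes a weighted sum over $t^{O(1)}$ pairs $(\alpha,b)$, with nonnegative weights of total at most $1$. A second copy is written $\mathbb E'$ and $(\alpha',b')$.

**Theorem 6.1.** *Suppose the dimension is $t^{O(1)}$, $\|b\|\le1$, $\mathbb Ebb^\intercal\preceq I/t$ and $\mathbb E\alpha^2\le1/t$. Let*
$$p(y)=q(y)+\mathbb E\big[4\alpha\langle b,y\rangle^3+\langle b,y\rangle^4\big],$$
*where $q$ is quadratic and $\|\nabla q(0)\|,\|\nabla^2q\|\le1$. In $\mathrm{poly}(t)$ time, with probability $\exp(-O(t\log^3t))$, one can maximize $p$ over the unit ball with additive error $O(t^{-5/2}\log t)$.*

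Set $\delta=Kt^{-5/2}$ for a large constant $K$, and assume $t$ is large in terms of $K$. Implied constants in the lemmas below do not depend on $K$. All derivatives of $p$ on the ball are $O(1)$ in operator norm.

### 6.1 Reservoirs

Append $t$ dummy coordinates on which $p$ does not depend. A *reservoir* is a $t$-dimensional subspace $L$. Put
$$h_L(b)=\frac{\|\Pi_Lb\|^2}{t},\qquad P_L(y)=\frac{\mathrm{tr}(\Pi_L\nabla^2p(y))}{2t},\qquad Q_L=\frac{3t}{t+2}\,\mathbb Eh_L^2.$$
Note that $h_L\le1/t$ and $0\le3\mathbb Eh_L^2-Q_L\le6t^{-3}$.

For $y\in L^\perp$ in the ball, let $\sigma=1-\|y\|^2$. If $G$ is uniform on the unit sphere of $L$, the expectation of $p(y+\sqrt\sigma G)$ is exactly
$$\Phi_L(y)=p(y)+\sigma P_L(y)+\sigma^2Q_L.$$
Define
$$\mathrm{score}(L)=\max_{y\in L^\perp,\ \|y\|<1}\big[\Phi_L(y)+\delta\log(1-\|y\|^2)\big].$$
Every score is at most $\max p$. The dummy subspace has score at least $\max p-O(\delta\log t)$, as we see by scaling a maximizer of $p$ by $1-\delta$.

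Fix $L$ and a maximizer $c$ in the definition of its score, which we call the *target*. Put
$$s=1-\|c\|^2,\qquad\mu=P_L(c)+2sQ_L+\delta/s,\qquad\Psi(y)=p(y)+sP_L(y)-\mu\|y\|^2.$$
Stationarity says that $\nabla\Phi_L(c)=2\delta c/s$ on $L^\perp$, or equivalently $\nabla\Psi(c)=0$ there. In particular $s=\Omega(\delta)$ and $\mu=O(1)$.

Let $\bar\alpha=\alpha+\langle b,c\rangle$, so that $\mathbb E\bar\alpha^2\le4/t$. For $v\in L^\perp$,
$$\Psi(c+v)=\Psi(c)-v^\intercal Nv+T_3(v)+T_4(v),$$
where
$$N=\mu I-\tfrac12\nabla^2p(c)-6s\,\mathbb E[h_Lbb^\intercal],\qquad T_3(v)=4\mathbb E\bar\alpha\langle b,v\rangle^3,\qquad T_4(v)=\mathbb E\langle b,v\rangle^4.$$

**Lemma 6.1** (Changing the reservoir). *If a reservoir $L'$ has $\langle N,\Pi_{L'}/t\rangle\le\delta/(2s)$ and $\|\Pi_{L'}c\|=O(\delta^2)$, then $\mathrm{score}(L')\ge\mathrm{score}(L)+\delta/3$.*

*Proof.* The first assumption rearranges to
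$$P_{L'}(c)-P_L(c)\ge\delta/(2s)+2sQ_L-6s\,\mathbb Eh_Lh_{L'}.$$
Hence
$$s\big(P_{L'}(c)-P_L(c)\big)+s^2(Q_{L'}-Q_L)\ge\delta/2+s^2\big(3\mathbb E(h_L-h_{L'})^2-12t^{-3}\big).$$
Projecting $c$ onto $L'^\perp$ loses $O(\delta^2)$ and does not decrease the logarithmic term. $\square$

### 6.2 Enclosing the Target

Guess $s$ and $\mu$ to accuracy $\delta^4$. This also gives a known number $\eta_0\in[\delta/(2s),\delta/s]$.

We combine information about $c$ by least squares. Suppose $c$ satisfies known constraints $\|B_jc-v_j\|\le1$ for $j=1,\dots,J$, and $\hat c$ minimizes $\sum_j\|B_j\hat c-v_j\|^2$. By Pythagoras,
$$\sum_j\|B_j(c-\hat c)\|^2\le J.\tag{2}$$

**Lemma 6.2.** *With probability $t^{-O(t)}$ we find $c_0\in L^\perp$ and a centered ellipsoid $\mathcal E_0\subset L^\perp$ containing $c-c_0$, on which $\|v\|^2\le2$ and $\mathbb E\bar\alpha^2\langle b,v\rangle^2\le40/t^2$.*

*Proof.* Starting from $z=0$, add $\pm b/\sqrt t$ to $z$ whenever $|\langle b,c-z\rangle|>t^{-1/2}$. With the correct sign, $\|c-z\|^2$ drops by more than $1/t$. There are thus at most $t$ steps, and we choose them at random.

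Now $\hat\alpha=\alpha+\langle b,z\rangle$ is within $t^{-1/2}$ of $\bar\alpha$. The matrix $\hat S=\mathbb E\hat\alpha^2bb^\intercal$, restricted to $L^\perp$, has trace at most $9/t$. Let $\Pi$ project onto its top $t$ eigenvectors, and guess $\Pi c$ to accuracy $t^{-1/2}$. Together with $\|c\|\le1$, (2) gives
$$\mathcal E_0=\{v:\|v\|^2+t\|\Pi v\|^2\le2\}.$$
On this set $v^\intercal\hat Sv\le18/t^2$. Finally use $\bar\alpha^2\le2\hat\alpha^2+2/t$. $\square$

**Definition 6.1** ($\eta$-enclosure). *Let $\hat c\in L^\perp$, let $W$ be invertible on $L^\perp$, and put $\mathcal E=\{Wu:\|u\|\le1\}$. The pair $(\hat c,W)$ is an $\eta$-enclosure if*

*(a) $c\in\hat c+\mathcal E$;*

*(b) $\mathcal E\subseteq2\mathcal E_0$ and $\|W\|^2\le\eta/\eta_0$;*

*(c) $\langle W^\intercal NW,X\rangle\le\eta$ for every flat $X$.*

Since $\|N\|$ and $\eta_0$ are $O(1)$, Lemma 6.2 gives an $\eta$-enclosure for a large constant $\eta$.

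### 6.3 Optimality Bounds the Frobenius Norms

We first need a weighted inequality in the style of the Welch bound [17].

**Lemma 6.3.** *Suppose $\|b\|\le1$ and $\mathbb Ebb^\intercal\preceq I/t$. For functions $f,g$ of the summation index with values in $[0,1]$, and $\tau=\langle b,b'\rangle$,*
$$\mathbb E\mathbb E'\Big[\tau^4-\frac6t\,fg'\tau^2+\frac3{t^2}\,f^2g'^2\Big]\ge-36\,t^{-5/2}.$$

*Proof.* Write $\|f\|^2=\mathbb Ef^2$ and $X_f=\mathbb Efbb^\intercal$. Then $0\preceq X_f\preceq I/t$ and $\mathrm{tr}X_f\le\|f\|$. The subtracted term is
$$6\langle X_f,X_g\rangle/t\le6\min(\|f\|,\|g\|)/t^2.$$
We may thus assume that both norms are at least $t^{-1/2}$.

By symmetry, assume $X=X_f/\|f\|$ has Frobenius norm at least that of $X_g/\|g\|$. Put $\lambda=\|X\|_F^2$, $x=\|f\|\|g\|/t$ and $T=\mathbb Eb^{\otimes4}$. The expression to be bounded is at least $\|T\|_F^2-6x\lambda+3x^2$. By Cauchy–Schwarz,
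$$\langle T,X\otimes X\rangle=\mathbb E(b^\intercal Xb)^2\ge\lambda^2.$$
Thus $\|T\|_F^2\ge\lambda^2$, which settles the case $\lambda\ge6x$.

Otherwise, compare $T$ with the tensor $X_{ij}X_{kl}+X_{ik}X_{jl}+X_{il}X_{jk}$, whose squared norm is $3\lambda^2+6\,\mathrm{tr}X^4$. Their squared distance is nonnegative, so $\|T\|_F^2\ge3\lambda^2-6\,\mathrm{tr}X^4$. Our expression is then at least
$$3(\lambda-x)^2-6\lambda\|X\|^2\ge-\frac{36x}{t^2\|f\|^2}\ge-\frac{36}{t^3\|f\|}\ge-36t^{-5/2}.\qquad\square$$

The next lemma is where the exponent $5/2$ is needed.

**Lemma 6.4.** *Every $\eta$-enclosure satisfies*
$$\|T_3\circ W\|_F^2/t^2+\|T_4\circ W\|_F^2/t^3=O(\eta^2/K).$$

*Proof.* Put $\rho=\|W\|\le\sqrt8$, $\Lambda=W/\rho$ and $\bar\eta=\eta/\rho^2$. By (b), $\bar\eta\ge\delta/(2s)$. It suffices to prove
$$\|T_3\circ\Lambda\|_F^2=O\Big(\frac{\bar\eta^2t^2}{K\rho}\Big),\qquad\|T_4\circ\Lambda\|_F^2=O\Big(\frac{\bar\eta^2t^3}{K}\Big).\tag{3}$$

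Let $\tilde b=\Lambda^\intercal\Pi_{L^\perp}b$, $\tau=\langle\tilde b,\tilde b'\rangle$ and $v=\Lambda\tilde b'$. Then $\|v\|\le1$, $\mathbb E'vv^\intercal\preceq I/t$, and
$$\|T_4\circ\Lambda\|_F^2=\mathbb E\mathbb E'\tau^4=\mathbb E'T_4(v),\qquad\|T_3\circ\Lambda\|_F^2=16\,\mathbb E\mathbb E'\bar\alpha\bar\alpha'\tau^3=4\,\mathbb E'\bar\alpha'T_3(v).$$
Bounding $\tau^4$ and $|\tau|^3$ by $\tau^2$ shows that these are at most $1/t$ and $64/t^2$. If $s<t^{-1/2}$, then $\bar\eta\ge Kt^{-2}/2$ and (3) follows. So assume $s\ge t^{-1/2}$.

*Moving along $v$.* Define
$$\beta=\langle c,v\rangle,\quad P_1=12\,\mathbb Eh_L\bar\alpha\langle b,v\rangle,\quad P_2=6\,\mathbb Eh_L\langle b,v\rangle^2,\quad Q=Q_L-\delta/s^2.$$
Here $P_1$ is a linear form in $v$ of norm at most $24/t^2$. This norm, $P_2$ and $|Q|$ are all $O(\bar\eta\sqrt t)$.

For $|\lambda|\le s/6$, the change $e=2\lambda\beta+\lambda^2\|v\|^2$ in squared norm from $c$ to $c+\lambda v$ has $|e|\le s/2$. Hence $\log(1-e/s)\ge-e/s-e^2/s^2$. Also $P_L(c+\lambda v)-P_L(c)=\lambda P_1+\lambda^2P_2$. Optimality of $c$ gives
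$$0\ge\Psi(c+\lambda v)-\Psi(c)-e(\lambda P_1+\lambda^2P_2)+e^2Q=-F_2\lambda^2+F_3\lambda^3+F_4\lambda^4,$$
where
$$\begin{aligned}
F_2&=v^\intercal Nv+2\beta P_1-4\beta^2Q,\\
F_3&=T_3(v)-\|v\|^2P_1-2\beta P_2+4\beta\|v\|^2Q,\\
F_4&=T_4(v)-\|v\|^2P_2+\|v\|^4Q.
\end{aligned}$$
Let $F_4^-=\max(-F_4,0)$. Using both signs of $\lambda$ and optimizing $|\lambda|$, we get
$$F_2\ge0,\qquad F_4\le36F_2/s^2,\qquad|F_3|\le6F_2/s+2\sqrt{F_2F_4^-}.\tag{4}$$

*The quadratic term.* As a quadratic form in $v$, $F_2-v^\intercal Nv$ has rank at most $2$ and norm $O(\bar\eta\sqrt t)$. By (c), the form $F_2\circ\Lambda$ therefore has inner product $O(\bar\eta)$ with every flat matrix. The matrix $\mathbb E\tilde b\tilde b^\intercal$ is flat. By (b) and Lemma 6.2, so is $(t\rho^2/160)\,\mathbb E\bar\alpha^2\tilde b\tilde b^\intercal$. Thus
$$\mathbb E'F_2=O(\bar\eta),\qquad\mathbb E'\bar\alpha'^2F_2=O\big(\bar\eta/(t\rho^2)\big).\tag{5}$$

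*The quartic term.* By (4) and (5),
$$\mathbb E'T_4(v)=O(\bar\eta/s^2+\bar\eta\sqrt t)=O(\bar\eta\sqrt t/s).$$
Since $1/s\le2\bar\eta t^{5/2}/K$, this is the second bound in (3).

Next apply Lemma 6.3 to the vectors $\tilde b$, with $f=th_L(b)$ and $g'=\|v\|^2$. It gives
$$\mathbb E'F_4\ge-36t^{-5/2}-6t^{-3}-\delta/s^2=-O(\bar\eta/s).$$
The positive part of $F_4$ is controlled by (4) and (5), so $\mathbb E'F_4^-=O(\bar\eta/s^2)$.

*The cubic term.* By (4), (5) and Cauchy–Schwarz,
$$\mathbb E'|\bar\alpha'F_3|\le\sqrt{\mathbb E'\bar\alpha'^2F_2}\,\Big(\frac6s\sqrt{\mathbb E'F_2}+2\sqrt{\mathbb E'F_4^-}\Big)=O\Big(\frac{\bar\eta}{s\rho\sqrt t}\Big).$$
We also have $|T_3(v)-F_3|\le|P_1|+O(\bar\eta\sqrt t)|\beta|$. Since $\mathbb E'vv^\intercal\preceq I/t$, this gives $\mathbb E'(T_3(v)-F_3)^2=O(\bar\eta^2)$. Replacing $F_3$ by $T_3(v)$ in the last display therefore adds only $O(\bar\eta/\sqrt t)$. Using $1/s\le2\bar\eta t^{5/2}/K$ again proves the first bound in (3). $\square$

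### 6.4 A Random Newton Step

**Lemma 6.5.** *Let $(\hat c,W)$ be an $\eta$-enclosure with $\eta\ge\delta^2\eta_0$. With probability $e^{-O(t)}$ we find $(c_1,W_1)$ satisfying (a), and satisfying (c) with $\eta/12$ in place of $\eta$.*

*Proof.* Write $c=\hat c+Wu^*$ with $\|u^*\|\le1$. Let $\psi(u)=\Psi(\hat c+Wu)$, computed with the guessed values of $s$ and $\mu$, and let $D_j=\nabla^j\psi(u^*)$. The guesses affect only terms of degree at most two, so
$$\|D_1\|=O(\delta^4),\quad\|D_2+2W^\intercal NW\|=O(\delta^4),\quad D_3=6\,T_3\circ W,\quad D_4=24\,T_4\circ W.$$
Put $\psi^\circ=\psi-\mathrm{tr}(\nabla^2\psi)/(2t)$. Draw independent $z,z'\sim\mathcal N(0,I/t)$ and compute
$$g=\nabla\psi^\circ(z),\qquad J=\nabla^2\psi^\circ(z').$$

For the analysis, first suppose instead that $z=u^*+\xi$ and $z'=u^*+\xi'$, with independent $\xi,\xi'\sim\mathcal N(0,I/t)$. Let $H_j(\xi)$ be the Hermite (Wick) tensor power of $\xi$. Taylor expansion gives
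$$g=D_1+D_2\xi+\tfrac12D_3[H_2(\xi)]+\tfrac16D_4[H_3(\xi)],\qquad J=D_2+D_3[\xi']+\tfrac12D_4[H_2(\xi')].$$
For a symmetric tensor $D$, the expected squared Frobenius norm of $D[H_j(\xi)]$ is $j!\|D\|_F^2/t^j$. Since $J$ is independent of $\xi$, Lemma 6.4 shows that $\|J-D_2\|_F^2/t$ and $\|g-J\xi-D_1\|^2$ both have expectation $O(\eta^2/K)$.

Let $\theta=1/24$, and note that $\eta\ge\delta^3/2$. For large $K$, with probability at least $1/2$,
$$\|g-J(z-u^*)\|\le\theta\eta\qquad\text{and}\qquad|\langle J+2W^\intercal NW,X\rangle|\le\theta\eta\ \text{ for all flat }X.\tag{6}$$
The density of the shifted pair $(z,z')$ relative to the centered pair has second moment $e^{2t\|u^*\|^2}\le e^{2t}$. By Cauchy–Schwarz, (6) has probability at least $e^{-2t}/4$ under the distribution we actually sample.

Assume (6). Apply (2) to its first inequality and to $\|u^*\|\le1$. This places $u^*$ in a known translate of
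$$\{v:\|v\|^2+\|Jv\|^2/(\theta\eta)^2\le2\}.$$
Write this ellipsoid as the image of the unit ball under $Z$, and set $W_1=WZ$. Then $\|Z\|^2\le2$, and $\|Z^\intercal JZ\|\le\theta\eta$ by AM–GM. For flat $X$ the matrix $ZXZ^\intercal/2$ is flat, so (6) gives
$$2\langle W_1^\intercal NW_1,X\rangle\le\theta\eta+2\theta\eta\le\eta/6.\qquad\square$$

### 6.5 Proof of Theorem 6.1

---
**Algorithm 2** MAXQUARTIC

1. Let $L$ be the dummy subspace.
2. Guess $s,\mu$ and an $\eta$-enclosure $(\hat c,W)$ with constant $\eta$ (Section 6.2).
3. While $\eta>\delta^2\eta_0$:
   - Compute $(c_1,W_1)$ by Lemma 6.5. Let $V$ be the span of the semi-axes of its ellipsoid that are longer than $\rho_1=\sqrt{\eta/(6\eta_0)}$.
   - If $\dim V>t$, replace $L$ by a guessed reservoir inside $V$ and go to line 2.
   - Otherwise guess $\Pi_Vc$, update the enclosure, and halve $\eta$.
4. Project $\hat c$ onto the unit ball. **Return** $\hat c+\sqrt{1-\|\hat c\|^2}\,G$, with $G$ uniform on the unit sphere of $L$.
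---

*Many long axes.* Suppose $\dim V>t$. In a $(t+1)$-dimensional subspace of $V$, guess the direction of the projection of $c$, and let $L'$ be its orthogonal complement there. With probability $t^{-O(t)}$ we have $\|\Pi_{L'}c\|=O(\delta^2)$.

The matrix $\rho_1^2W_1^{-1}\Pi_{L'}W_1^{-\intercal}/t$ is flat, so
$$\langle N,\Pi_{L'}/t\rangle\le\frac{\eta}{12\rho_1^2}=\frac{\eta_0}2\le\frac\delta{2s}.$$
By Lemma 6.1 the score rises by $\delta/3$. This can happen only $O(\log t)$ times, and we abandon runs that exceed this limit.

*Few long axes.* Suppose $\dim V\le t$, and guess $\Pi_Vc$ to accuracy $\rho_1\ge t^{-O(1)}$. Apply (2) to three constraints: this guess, the ellipsoid $c_1+\mathcal E_1$ given by $W_1$, and $c_0+\mathcal E_0$.

The resulting centered ellipsoid lies in $\sqrt3\mathcal E_1\cap\sqrt3\mathcal E_0$, so it satisfies (c) with $\eta/4$. Its squared radius is at most $3\rho_1^2=\eta/(2\eta_0)$, because the guess controls $V$ and the short axes of $\mathcal E_1$ control $V^\perp$. It is therefore an $\eta/2$-enclosure.

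*Conclusion.* There are $O(\log t)$ iterations for each reservoir and $O(\log^2t)$ in total. Conditioned on earlier successes, each step succeeds with probability $t^{-O(t)}$. All steps thus succeed with probability $\exp(-O(t\log^3t))$.

On termination $\|\hat c-c\|\le\delta$ by (b). Hence
$$\Phi_L(\hat c)\ge\mathrm{score}(L)-O(\delta)\ge\max p-O(\delta\log t).$$
The returned point has expected value $\Phi_L(\hat c)$, and its value never exceeds $\max p$. By Markov's inequality its error is $O(\delta\log t)$ with probability at least $1/2$. $\square$
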